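# The Capacity of Multilayer Networks for High-Dimensional Convex Object Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron with $N$ inputs classifies about $\alpha_M N$ randomly oriented, randomly labelled object manifolds. We ask by what factor this number grows when the perceptron is replaced by $K$ trained units followed by an arbitrary network. We consider convex manifolds in the high-dimensional limit $\alpha_M\to0$, $\alpha_MN\to\infty$. For every shape and every fixed $K$, the factor lies between $\lfloor\sqrt K\rfloor$ and $(K+1)/2$. The upper value is exact for balls of radius at most one, and for all shapes of vanishing radius. For generic $D$-dimensional affine subspaces with $1\ll K\ll D$, the factor is $(1+o(1))\sqrt K$. For balls of radius $R\ge1$, with $D\to\infty$ and then $K\to\infty$, it is $(1+o(1))\max\{\sqrt K,\,2KR^2/(1+R^2)^2\}$, uniformly in $R$. In each solved case, the optimum is attained by separately trained perceptrons joined by AND and OR gates.

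## 1 Introduction

### 1.1 Invariant Recognition with Hidden Units

An object evokes a continuum of neural responses as its pose, position and context change. To recognize the object, a downstream circuit must give the same answer on this whole set, the *object manifold*. Manifold capacity theory [1, 2] counts how many objects a single linear unit can handle in this way, and expresses the count through the size, dimension and shape of the manifolds.

Real readout circuits contain many units and several layers. Chung [1, Ch. 5] proposed to exceed the linear capacity with a hidden layer of perceptrons trained on sparse labels. This raises three questions.

1. How many manifolds can the best network with $K$ first-layer units classify?
2. How does the answer depend on the geometry of the manifolds?
3. Is a sparse hidden layer the right design?

### 1.2 Theory of Classification Capacity

For isolated points, the capacity of a perceptron is due to Cover [3] and Gardner [4]. Baum [5] showed that $K$ hidden units store at least $KN$ points in general position, so capacity grows at least linearly with $K$. Finer results for committee machines were obtained with replicas [6]. Montanari and Zhou [7] bounded the capacity of two-layer networks for points at positive margin, with an unspecified constant.

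For manifolds, the linear capacity is the inverse statistical dimension [8] of a cone. Mignacco, Chou and Chung [9] extended the replica calculation to readouts gated by fixed hyperplanes. Bandeira, Mixon and Recht [10] determined when a *random* projection keeps two convex sets disjoint, and Dirksen et al. [11] gave sufficient widths for random networks. These works do not bound what a network can do when all of its layers are fitted to the manifolds.

### 1.3 Outline of Results

We optimize the first layer and allow any computation after it, so our upper bounds hold for every depth and activation function. Let $\gamma_K$ be the resulting capacity divided by that of the perceptron. In the high-dimensional limit defined in Section 2, we prove the following.

| Convex manifolds | Range of $K$ | Gain $\gamma_K$ | Section |
|---|---|---|---|
| Any shape, radius $\to0$ | $K\ll1/\alpha_M$ | $(K+1)/2$ | 3 |
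| Affine subspaces | $1\ll K\ll D$ | $\sim\sqrt K$ | 4 |
| Any compact shape | fixed | between $\lfloor\sqrt K\rfloor$ and $(K+1)/2$ | 5 |
| Balls, $R\le1$ | fixed | $(K+1)/2$ | 6 |
| Balls, $R\ge1$ | $K\to\infty$ after $D\to\infty$ | $\sim\max\{\sqrt K,\ 2KR^2/(1+R^2)^2\}$ | 6 |

Thus the linear growth known for points fails for large manifolds. For balls and large $K$, the optimal design changes at $R^2\approx2\sqrt K$. Below this radius, a sparse layer is optimal: each unit separates a small group of positive objects from all the negative ones. Above it, each unit should separate one small group from another.

## 2 Model

### 2.1 Manifolds and Networks

Let $S\subset\mathbb R^D$ be compact and convex, with $0\in S$. As in [1], the manifolds are
$$M^\mu=\Big\{\mathbf x_0^\mu+\sum_{i=1}^D s_i\mathbf u_i^\mu:\ s\in S\Big\}\subset\mathbb R^N,\qquad \mu=1,\dots,P.$$
The centers and axes are independent standard Gaussian vectors. The labels $y^\mu$ are independent fair signs.

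Put $n=D+1$ and $T=\{1\}\times S$. Then $M^\mu=X_\mu^\top T$, where $X_\mu$ is a standard Gaussian $n\times N$ matrix. We write $X$ for the stack of these matrices.

The inverse linear capacity at margin $b$ is
$$\delta(b)=\mathbb E\min\{|h-g|^2:\ t\cdot h\ge b\ \text{ for all }t\in T\},\qquad g\sim\mathcal N(0,I_n).$$
Let $\delta=\delta(0)=1/\alpha_M$. If $\Pi_{\mathcal C}$ is the projection on the cone $\mathcal C$ generated by $T$, then $\delta=\mathbb E|\Pi_{\mathcal C}g|^2$.

The manifolds are **$K$-separable** if there are $W\in\mathbb R^{N\times K}$ and a function $F$ with $F(W^\top\mathbf x)=y^\mu$ for all $\mu$ and all $\mathbf x\in M^\mu$. Equivalently, the images $W^\top M^\mu$ of oppositely labelled manifolds are disjoint. Only the column span of $W$ matters, and it may be enlarged. So we take $W$ in $\mathbb V=\{W:W^\top W=I_K\}$.

The **high-dimensional limit** refers to any sequence of shapes and ambient dimensions with $\delta\to\infty$ and $N/\delta\to\infty$. We use two conventions.

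- $\gamma_K\ge x$ means that, for each $\varepsilon>0$, the probability of $K$-separability tends to one when $P\le(1-\varepsilon)xN/\delta$.
- $\gamma_K\le x$ means that, for each $\varepsilon>0$, it tends to zero when $P\ge(1+\varepsilon)xN/\delta$.

The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. We use Gaussian concentration and the Gaussian Poincaré inequality freely.

We also use Gordon's inequalities [12]. Let $G$ be a standard Gaussian matrix with $k$ columns. Let $A$ be a compact set of vectors of length at most $r$, with Gaussian width $\omega(A)=\mathbb E\max_{a\in A}a\cdot g$. Then
$$\omega(A)-r\sqrt k\ \le\ \mathbb E\min_{|v|=1}\max_{a\in A}a\cdot Gv\ \le\ \mathbb E\max_{|v|=1}\max_{a\in A}a\cdot Gv\ \le\ \omega(A)+r\sqrt k.\tag{1}$$
If $A$ consists of unit vectors, then
$$\mathbb E\min_{a\in A}|G^\top a|\ge\sqrt{k-1}-\omega(A).\tag{2}$$

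### 2.2 Networks of Perceptrons

Our lower bounds use a standard network of pairwise separators (see, for example, [13]). Split the positive objects evenly into $k_+$ groups and the negative objects evenly into $k_-$ groups. Train unit $(i,j)$ to be on for positive group $i$ and off for negative group $j$. If every unit succeeds, then $\mathrm{OR}_i\,\mathrm{AND}_j$ classifies all the manifolds. We call this the $k_+\times k_-$ **grid**. The $K\times1$ grid is an OR of sparsely active units.

**Lemma 1.** *Fix $\varepsilon>0$. If $P_+\delta(b)+P_-\delta(-b)\le(1-\varepsilon)N$ for some $b$, then an affine hyperplane strictly separates $P_+$ positive from $P_-$ negative manifolds, with probability $1-e^{-\Omega(N)}$.*

*Proof.* If the convex hulls of the two classes meet, then $X^\top\tau=0$ for some unit vector $\tau=(\tau_\mu)$ with $y^\mu\tau_\mu\in\mathcal C$ and $\sum_\mu\tau_{\mu,0}=0$.

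Suppose $y^\mu(t\cdot h_\mu-b)\ge0$ for all $\mu$ and $t\in T$. Every vector $\tau$ of the above form then has $\tau\cdot h\ge0$, so $-\tau\cdot g\le|h-g|$. The set of these vectors therefore has width at most $\sqrt{(1-\varepsilon)N}$. Apply (2) and concentration. ∎

Hence, when the group sizes diverge, the grid succeeds provided
$$\frac P2\left(\frac{\delta(b)}{k_+}+\frac{\delta(-b)}{k_-}\right)\le(1-\varepsilon)N.\tag{3}$$

## 3 Small Manifolds

Let $r=\max_{s\in S}|s|$ and $\omega=\omega(S)$. When $r$ is small, training can move the images of the manifolds but can hardly shrink them. This gives a direct derivation of the factor $(K+1)/2$.

**Theorem 2.** *In the high-dimensional limit, if $r\to0$ and $K=o(\delta)$, then $\gamma_K=(K+1)/2$. The $K\times1$ grid attains this value.*

*Proof.* Changing only the center coordinate of $g$ gives $\delta(b)\le(b+\omega)^2+r^2+1$. Also $|\Pi_{\mathcal C}g|\ge(\max_Tt\cdot g)_+/\sqrt{1+r^2}$, so
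$$\delta\ge\omega^2/(1+r^2).\tag{4}$$
Thus $\delta\sim\omega^2$. For the $K\times1$ grid with $b=\omega(K-1)/(K+1)$, the left side of (3) is at most $2P\omega^2/(K+1)+O(P)$. At the loads in question $P=o(N)$, and the lower bound follows.

For the upper bound, take $P\sim(1+\varepsilon)(K+1)N/(2\omega^2)$. For $H\in\mathbb R^{D\times K}$, define
$$\varphi(H)=\Big(\omega-\min_{|v|=1}\max_{s\in S}s\cdot Hv\Big)_+,\qquad \psi(H)=\max_{|v|=1}\max_{s\in S}s\cdot Hv.$$
Both functions are $r$-Lipschitz. The function $\psi$ is a seminorm, and $|\varphi(H)-\varphi(H')|\le\psi(H-H')$. By (1), their Gaussian $L^2$ norms are $o(\omega)$ and $(1+o(1))\omega$, respectively.

Let $U_\mu$ be the $D\times N$ matrix of axes. A union bound over an operator-norm net of fixed mesh costs a deviation $O(r\sqrt{NK})=o(\omega\sqrt P)$. A $\frac12$-net of the unit ball therefore gives, with high probability,
$$\max_{\|Z\|\le1}\Big(\sum_\mu\psi(U_\mu Z)^2\Big)^{1/2}\le3\omega\sqrt P.$$
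An $\eta$-net of $\mathbb V$ then gives
$$\max_{W\in\mathbb V}\Big(\sum_\mu\varphi(U_\mu W)^2\Big)^{1/2}\le(3\eta+o(1))\,\omega\sqrt P.$$

Since $\eta$ is arbitrary, for every $W$ all but $o(P)$ images contain a ball of radius $(1-o(1))\omega$ around $z_\mu=W^\top\mathbf x_0^\mu$. Discard the other objects. If $W$ separates the classes, the remaining opposite centers are at distance at least $(2-o(1))\omega$.

The matrix of centers has squared norm at most $(1+o(1))N$. Hence $\sum|z_\mu|^2\le(1+o(1))KN$, and the class means satisfy $|\bar z_+-\bar z_-|^2\le(4+o(1))N/P$. Average over opposite pairs and use $-2\bar z_+\cdot\bar z_-\le\frac12|\bar z_+-\bar z_-|^2$. This gives
$$(4-o(1))\,\omega^2\le(2+o(1))(K+1)N/P,$$
contrary to the choice of $P$. ∎

## 4 Unbounded Manifolds

At the opposite extreme, $S=\mathbb R^D$ and the manifolds are affine subspaces. A perceptron stores about $N/D$ of them. Here we obtain a bound at every finite size, for generic data.

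**Theorem 3.** *Let $N\ge2D+2$, and let the centers and axes of $P$ affine $D$-dimensional subspaces have any joint density. Almost surely, the following hold for every labelling with class sizes $P_+,P_-\ge1$.*

*(a) If $K\le D$ and the subspaces are $K$-separable, then*
$$2\sqrt{P_+P_-}\le\frac{\sqrt K\,N}{D-K+1}.$$

*(b) They are $K$-separable for $K=\lceil P_+/m\rceil\lceil P_-/m\rceil$, where $m=\lfloor N/(2D+2)\rfloor$. They are also $(2D+1)$-separable.*

We first need a version of the radial isotropy theorems of Barthe and Forster [14].

**Lemma 4.** *Let $E_1,\dots,E_P$ be subspaces of $\mathbb R^K$ such that $\sum_\mu\dim(E_\mu\cap F)\le L\dim F$ for every subspace $F$. For each $\varepsilon>0$ there is $Q\succ0$ such that the orthogonal projectors $\Pi_\mu$ on $Q^{1/2}E_\mu$ satisfy $\sum_\mu\Pi_\mu\preceq(L+\varepsilon)I$.*

*Proof.* Let $B_\mu$ be a basis matrix of $E_\mu$, and set
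$$\Psi(Q)=\sum_\mu\log\det(B_\mu^\top QB_\mu)-(L+\varepsilon)\log\det Q+\operatorname{tr}Q.$$
At a critical point, $\sum\Pi_\mu=(L+\varepsilon)I-Q$. So it suffices to show that $\Psi\to\infty$ along sequences that leave every compact subset of the positive definite cone.

Order the eigenvalues as $q_1\le\dots\le q_K$, and pass to a subsequence on which the eigenvectors converge. Let $F_j$ be the span of the first $j$ limiting eigenvectors. Let $J_\mu$ be the set of indices $j$ at which $\dim(E_\mu\cap F_j)$ increases.

In the limiting basis, the minor of $B_\mu$ with rows $J_\mu$ is nonzero. The Cauchy–Binet formula therefore gives
$$\log\det(B_\mu^\top QB_\mu)\ge\sum_{j\in J_\mu}\log q_j-O(1).$$
Let $n_j=\#\{\mu:j\in J_\mu\}$. By hypothesis, the partial sums of $n_j-L$ lie in $[-LK,0]$. Summation by parts gives $\sum_j(n_j-L)\log q_j\ge-LK\log_+q_K$. Consequently
$$\Psi(Q)\ge\sum_j(q_j-\varepsilon\log q_j)-LK\log_+q_K-O(1)\to\infty.\qquad∎$$

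*Proof of Theorem 3.* (a) Fix $1\le k\le K$ and integers $e_\mu\ge0$. Consider the tuples $(F,U_1,\dots,U_P)$ in which $F\subset\mathbb R^N$ is a $k$-dimensional subspace and $\dim(F\cap\ker U_\mu)=e_\mu$. They form a smooth manifold of dimension
$$k(N-k)+PDN-\sum_\mu e_\mu(D-k+e_\mu).$$
If this is less than $PDN$, the projection of this manifold to $(U_1,\dots,U_P)$ has measure zero. Almost surely, then, every $F$ of dimension at most $K$ satisfies
$$\sum_\mu\dim(F\cap\ker U_\mu)\le L\dim F,\qquad L=\frac N{D-K+1}.$$

Let $V$ be the column span of a separating $W$, and put $E_\mu=V\cap\ker U_\mu$. Two disjoint affine subspaces of $\mathbb R^K$ have a common nonzero normal. Hence $E_\mu\cap E_\nu\ne\{0\}$ whenever the labels differ.

Apply Lemma 4 in $V$. The resulting projectors satisfy $\operatorname{tr}(\Pi_\mu\Pi_\nu)\ge1$ for opposite labels. If $\rho_\pm$ are their sums over the two classes, then
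$$P_+P_-\le\operatorname{tr}(\rho_+\rho_-)\le\tfrac14\operatorname{tr}\big[(\rho_++\rho_-)^2\big]\le\tfrac14K(L+\varepsilon)^2.$$
Let $\varepsilon\to0$.

(b) The centers and axes of any $2m$ objects are linearly independent. One unit can therefore vanish on their axes and take prescribed values on their centers. Use the grid with groups of size at most $m$.

For the second claim, project on the first $2D+1$ coordinates. Two generic affine $D$-dimensional subspaces of $\mathbb R^{2D+1}$ are disjoint. ∎

For balanced labels and $N\gg D$, the least possible first-layer width is therefore
$$K=(1+o(1))(PD/N)^2\qquad\text{when }1\ll(PD/N)^2\ll D.$$
It is of order $D$ when $(PD/N)^2\gtrsim D$. The last step of (a) is a subspace analogue of the square-root bound on the load of a quorum system [15].

## 5 General Manifolds

For a general shape, training can both move and deform the images. We show that all such changes draw on a common budget, which is $N$ in each direction of the hidden layer.

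### 5.1 The Cost of Shaping the Fields

In the next two lemmas, $K$ and $M$ are fixed, and $\mathcal W\subset\mathbb V$ has at most $e^{MN}$ elements. The matrices $X\in\mathbb R^{m\times N}$ and $G\in\mathbb R^{m\times K}$ are standard Gaussian. All estimates are uniform in $m$ and $\mathcal W$.

**Lemma 5.** *Let $J$ be an invertible $K\times K$ matrix with $\|J\|_*\le2$. Suppose $|f(H)-f(H')|\le\|(H-H')J\|_*$ for all $H,H'$. Then, uniformly in $f$ and $J$ as $N\to\infty$,*
$$\mathbb E\max_{W\in\mathcal W}f(XW)\le\mathbb Ef(G)+(\|J\|_*+o(1))\sqrt N.$$

This is a matrix form of Gordon's comparison. An asymptotic inequality of this kind, obtained through the Ghirlanda–Guerra identities, appears in [16]; see [17] for the convex case. We need uniformity in $m$ and $f$, so the Appendix gives a complete proof by the same mechanism.

**Lemma 6.** *For each $\varepsilon>0$ there is $c_0>0$ such that the following holds for large $N$. Let $\mathcal A\subset\mathbb R^{m\times K}$ be closed and convex, with*
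$$\mathbb P(XW\in\mathcal A\text{ for some }W\in\mathcal W)>e^{-c_0N}.$$
*Then there is a square-integrable $\Delta=\Delta(G)$ with $G+\Delta\in\mathcal A$ almost surely and $\mathbb E\Delta^\top\Delta\preceq(1+\varepsilon)NI$.*

*Proof.* Suppose there is no such $\Delta$. Consider the symmetric matrices that dominate $\mathbb E\Delta^\top\Delta$ for some $\Delta$ with $G+\Delta\in\mathcal A$. They form a nonempty, convex, upward closed set, which misses $(1+\varepsilon)NI$. Separate this point from the set by a linear functional, and add a small multiple of the trace to that functional. We obtain $\Gamma\succ0$ with $\operatorname{tr}\Gamma=1$ such that
$$\mathbb E\|\Delta\Gamma^{1/2}\|_F^2\ge(1+\varepsilon/2)N\quad\text{whenever }G+\Delta\in\mathcal A.$$

Let $G+\Delta$ be the nearest point of $\mathcal A$ in this weighted norm. Put
$$\Xi=\Delta\Gamma^{1/2},\qquad\sigma^2=\mathbb E\|\Xi\|_F^2,\qquad\Sigma=\sigma^{-2}\,\mathbb E\Xi^\top\Xi.$$
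The map $\Xi$ is $1$-Lipschitz in $G$, so $\operatorname{Var}|\Xi u|\le1$ for every unit vector $u$. Fix a small $\eta>0$. For large $N$, with probability at least $1/2$,
$$\Xi^\top\Xi\preceq\sigma^2(\Sigma+\eta I),\qquad\|\Xi\|_F^2\ge(1-\eta)\sigma^2.$$

Set $J=\Gamma^{1/2}(\Sigma+\eta I)^{1/2}$, so that $\|J\|_*\le\sqrt{1+K\eta}$. On the event above, the projection inequality gives, for every $H\in\mathcal A$,
$$(1-\eta)\sigma^2\le\langle(H-G)\Gamma^{1/2},\Xi\rangle\le\sigma\|(H-G)J\|_*.$$

Let $f(H')=-\min_{H\in\mathcal A}\|(H-H')J\|_*$. This function is $2$-Lipschitz, so $\mathbb Ef(G)\le-(1-\eta)\sigma+O(1)$. For small enough $\eta$, Lemma 5 gives $\mathbb E\max_{\mathcal W}f(XW)\le-c_1\sqrt N$, with $c_1>0$ depending only on $\varepsilon$ and $K$. Since $f=0$ on $\mathcal A$, concentration contradicts the hypothesis. ∎

### 5.2 Reduction to a Single Gaussian Field

The learning problem is not convex, because the network can choose a separating direction for each pair of objects. After rounding, however, these choices can be recorded with $O(1)$ bits per object. In the high-dimensional limit, this amounts to $o(N)$ bits in total.

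**Lemma 7.** *Fix $K$, and let $P\delta/N\to\gamma\in(0,\infty)$ in the high-dimensional limit. Suppose the probability of $K$-separability does not tend to zero. Then along a subsequence, with some $\varepsilon\to0$, there are disjoint index sets $I_\pm$ of size at least $(1-\varepsilon)P/2$, and functions $\Delta_\mu$ of one standard Gaussian $G\in\mathbb R^{n\times K}$, such that*
$$\sum_{\mu\in I_+\cup I_-}\mathbb E\Delta_\mu^\top\Delta_\mu\preceq(1+\varepsilon)NI.\tag{5}$$
*Moreover, each pair $(\mu,\nu)\in I_+\times I_-$ has a deterministic unit vector $v$ and number $b$ such that, almost surely and for all $t\in T$,*
$$t\cdot(G+\Delta_\mu)v\ge b-\varepsilon\sqrt\delta\,|t|,\qquad t\cdot(G+\Delta_\nu)v\ge-b-\varepsilon\sqrt\delta\,|t|.\tag{6}$$

*Proof.* By a diagonal argument, it suffices to treat a fixed $\varepsilon\in(0,1)$.

*Rounding.* Define $\|h\|_T=\max_{t\in T}|t\cdot h|/|t|$. Then $\|h\|_T\le|h|$ and $\mathbb E\|g\|_T^2\le2\delta$. By (1) and concentration, with high probability
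$$\sum_\mu\|X_\mu w\|_T^2\le C_\gamma P\delta\,|w|^2\quad\text{for all }w\in\mathbb R^N.$$
With high probability, each class also has at least $(1-\varepsilon/2)P/2$ members.

Take an $\eta$-net $\mathcal W$ of $\mathbb V$ in Frobenius norm, of size $e^{O(N)}$. Let $W$ separate the classes, and let $W'$ be a nearest net point. Apply the last display to the columns of $W'$ and of $W-W'$. By Markov's inequality, after discarding at most $\varepsilon P/4$ objects,
$$\|X_\mu W'u\|_T\le L\sqrt\delta\,|u|,\qquad\|X_\mu(W-W')u\|_T\le\eta L\sqrt\delta\,|u|$$
for all $u\in\mathbb R^K$. Here $L=L(K,\gamma,\varepsilon)$ does not depend on $\eta$. Choose $\eta=\varepsilon/(2L+1)$.

The images of a retained positive object $\mu$ and a retained negative object $\nu$ are disjoint convex sets. So there are a unit vector $v$ and a number $b$ with
$$t\cdot X_\mu Wv\ge b\ge t\cdot X_\nu Wv\qquad(t\in T).$$
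Taking $t=(1,0)$ gives $|b|\le2L\sqrt\delta$. Round $v$ to an $\eta$-net of the sphere, and round $b$ to a multiple of $\eta\sqrt\delta$. The rounded pair belongs to a set $\mathcal G$ of bounded cardinality. With $H_\mu=X_\mu W'$, it satisfies
$$y^\mu(t\cdot H_\mu v-b)\ge-\varepsilon\sqrt\delta\,|t|\qquad(t\in T),\tag{7}$$
and the same holds for $\nu$.

*Counting.* A *pattern* records, for each object, its label, whether it is retained, and a subset of $\mathcal G$. Call a pattern *admissible* if each class retains at least $(1-\varepsilon)P/2$ objects, and the subsets of any two retained opposite objects intersect.

Each pattern defines a closed convex product set $\mathcal A=\prod_\mu\mathcal A_\mu$, by imposing (7) for the recorded pairs $(v,b)$. We have shown that, outside an event of vanishing probability, separability puts $XW'$ in the set of an admissible pattern for some $W'\in\mathcal W$.

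There are $e^{O(P)}=e^{o(N)}$ patterns. So for infinitely many $N$, some admissible pattern satisfies the hypothesis of Lemma 6.

*Decoupling.* Take the displacement supplied by Lemma 6. Replace its block $\Delta_\mu$ by its conditional expectation given the block $G_\mu$. Convexity preserves the constraints, and Jensen's inequality preserves the bound on the second moment. Now evaluate all these functions at a common $G$. For negative objects, replace $\Delta_\nu(G)$ by $-\Delta_\nu(-G)$. This gives (5) and (6). ∎

### 5.3 Capacity

**Theorem 8.** *For every fixed $K$ and every sequence of compact convex shapes in the high-dimensional limit,*
$$\lfloor\sqrt K\rfloor\le\gamma_K\le\frac{K+1}2.$$

*Proof.* The lower bound is (3) with $b=0$ and $k_\pm=\lfloor\sqrt K\rfloor$. For the upper bound, we show that the load $\gamma$ in Lemma 7 is at most $(K+1)/2$.

Let $\mathcal H$ be the Hilbert space of square-integrable $\mathbb R^n$-valued functions of $G$. Regard each $\Delta_\mu$ as an operator from $\mathbb R^K$ to $\mathcal H$, and give such operators the Hilbert–Schmidt inner product.

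For a pair $(\mu,\nu)$ with direction $v$, put $\tau=\Pi_{\mathcal C}(-Gv)$. Then $\tau\cdot Gv=-|\tau|^2$ and $\mathbb E|\tau|^2=\delta$. By homogeneity, (6) holds at $t=\tau$ with $b$ replaced by $b\tau_0$. Add the two inequalities and take expectations. The bias cancels, leaving
$$\langle Y_{\mu\nu},\Delta_\mu+\Delta_\nu\rangle\ge2(1-\varepsilon)\sqrt\delta,\qquad Y_{\mu\nu}=\tau v^\top/\sqrt\delta.\tag{8}$$

Write $\operatorname{av}$ for the average over $I_+\times I_-$. Let $Y_\mu$, $Y_\nu$ and $\bar Y$ be the row, column and overall means of this array. Let
$$\rho=\operatorname{av}Y_{\mu\nu}^*Y_{\mu\nu}=\operatorname{av}vv^\top,\qquad\operatorname{tr}\rho=1.$$
All the operators $Y$ vanish on $\ker\rho$, and inverses below are taken on the range of $\rho$.

Expand $\operatorname{av}Z^*Z\succeq0$ for $Z=Y_{\mu\nu}-Y_\mu-Y_\nu+\bar Y$. This gives
$$\operatorname{av}(Y_\mu^*Y_\mu+Y_\nu^*Y_\nu)\preceq\rho+\bar Y^*\bar Y.$$
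In an orthonormal basis of the range of $\rho$, the coordinates of $\rho^{-1/2}v$ are orthonormal functions of $(\mu,\nu)$. Each $\tau/\sqrt\delta$ is a unit vector of $\mathcal H$, so Bessel's inequality gives $\|\bar Y\rho^{-1/2}\|_F^2\le1$. Therefore
$$\operatorname{av}\big(\|Y_\mu\rho^{-1/2}\|_F^2+\|Y_\nu\rho^{-1/2}\|_F^2\big)\le K+1.$$
On the other hand, (5) gives
$$\operatorname{av}\big(\|\Delta_\mu\rho^{1/2}\|_F^2+\|\Delta_\nu\rho^{1/2}\|_F^2\big)\le(2+o(1))N/P.$$

The average of the left side of (8) is $\operatorname{av}(\langle Y_\mu,\Delta_\mu\rangle+\langle Y_\nu,\Delta_\nu\rangle)$. Cauchy–Schwarz now yields $4\delta\le(2+o(1))(K+1)N/P$. Hence $\gamma\le(K+1)/2$. ∎

## 6 $D$-dimensional Balls

Let $S$ be the centered Euclidean ball of fixed radius $R>0$. For each fixed $K$, we take $D\to\infty$ and $N/D\to\infty$.

**Theorem 9.** *(a) If $R\le1$, then $\gamma_K=(K+1)/2$ for every $K$.*

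*(b) For each $\theta>0$ there is $K_0$ such that, for all $K\ge K_0$ and all $R\ge1$,*
$$(1-\theta)\gamma^*\le\gamma_K\le(1+\theta)\gamma^*,\qquad\gamma^*=\max\left\{\sqrt K,\ \frac{2KR^2}{(1+R^2)^2}\right\}.$$

The rest of this section is the proof.

### 6.1 Capacity of the Grids

Multiply the axis coordinates of $g$ by $1-a$, where $0\le a\le1$, and adjust the center coordinate to meet the constraint. This gives
$$\delta(b\sqrt D)\le D\big[a^2+(b+R(1-a))^2\big]+o(D).$$
For $-R\le b\le1/R$, the minimum of the bracket is $(b+R)^2/(1+R^2)$. Together with (4), this shows that $\delta\sim DR^2/(1+R^2)$.

If $R\le1$, use the $K\times1$ grid with $b=R(K-1)/(K+1)$. Then (3) gives $\gamma_K\ge(K+1)/2$. Theorem 8 completes the proof of (a).

If $R\ge1$, the same estimate gives $\delta(R\sqrt D)\le D(1+R^2)+o(D)$ and $\delta(-R\sqrt D)=o(D)$. The $K\times1$ grid therefore achieves $2KR^2/(1+R^2)^2$. The square grid achieves $\lfloor\sqrt K\rfloor$. This proves the lower bound in (b).

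### 6.2 The Large $D$ Limit

Suppose the upper bound in (b) fails. Then there is a sequence of parameters $K\to\infty$, $R\ge1$ and $\gamma\ge(1+\theta)\gamma^*$, to each term of which Lemma 7 applies.

Fix one term. Split $G$ and $\Delta_\mu$ into the center row, with subscript $0$, and the axis rows, with subscript $1$. Define
$$V=G_1(G_1^\top G_1)^{-1/2},\qquad z_\mu=\frac{\mathbb E\Delta_{\mu,0}^\top}{\sqrt D},\qquad A_\mu=-\frac{\mathbb EV^\top\Delta_{\mu,1}}{\sqrt D}.$$
The vector $z_\mu$ describes the displacement of the image, and the matrix $A_\mu$ describes its deformation. Since $V$ has orthonormal columns, Jensen's inequality gives
$$z_\mu z_\mu^\top+A_\mu^\top A_\mu\preceq\mathbb E\Delta_\mu^\top\Delta_\mu/D.$$
Also $\mathbb EV^\top G_1=(1+o(1))\sqrt D\,I$. So for every unit vector $v$,
$$\mathbb E|(G_1+\Delta_{\mu,1})v|\ge\sqrt D\,\big(|(I-A_\mu)v|-o(1)\big).$$

Now minimize each inequality in (6) over the ball, take expectations and add. The empirical laws of $(z_\mu,A_\mu)$ in the two classes are tight by (5), so we may pass to weak limits as $D\to\infty$.

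We obtain independent random pairs $(z,A)$ and $(z',A')$. Write $B=I-A$ and $C=zz^\top+A^\top A$, and similarly with primes. Then
$$\tfrac12\mathbb E(C+C')\preceq cI,\qquad c=\frac{R^2}{(1+R^2)\gamma},\tag{9}$$
and almost surely there is $v\ne0$ with
$$v\cdot(z+z')\ge R\,(|Bv|+|B'v|).\tag{10}$$
The assumption on $\gamma$ implies
$$(1+\theta)c\le\min\Big\{\frac1{\sqrt K},\ \frac{1+R^2}{2K}\Big\}.\tag{11}$$

We show that (9)–(11) are incompatible as $K\to\infty$. Passing to a subsequence, either $R$ converges or $R\to\infty$.

### 6.3 Bounded $R$

Here $Kc$ is bounded and $Kc^2\to0$. By independence and (9), each of
$$\mathbb E\|C^{1/2}C'^{1/2}\|_F^2,\qquad\mathbb E\|C^{1/2}A'\|_F^2,\qquad\mathbb E\|C'^{1/2}A\|_F^2$$
is at most $4Kc^2$. Since $\operatorname{tr}(C+C')$ is tight, it follows that
$$\xi:=\max\{\|CC'\|,\|CA'\|,\|C'A\|\}\to0\quad\text{in probability.}$$

Consider any deterministic sequence satisfying (10), with bounded traces and $\xi\to0$. We claim that
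$$\operatorname{tr}(C+C')\ge1+R^2-o(1).\tag{12}$$

Choose positive $\lambda\to0$ with $\xi\le\lambda^3$. Let $Q$ and $Q'$ be the spectral projectors of $C$ and $C'$ for eigenvalues above $\lambda$. Then $\|QQ'\|$, $\|Q'A\|$, $\|A(I-Q)\|$ and $|(I-Q)z|$ tend to zero. So do their counterparts with the primes exchanged.

Normalize $|v|=1$, and put
$$p=|Qv|,\qquad q=|Q'v|,\qquad a=\min\{1,\max(\|A\|,\|A'\|)\}.$$
Projecting $Bv$ and $B'v$ with $Q$ and $Q'$ gives
$$|Bv|\ge\sqrt{(1-a)^2p^2+q^2}-o(1),\qquad|B'v|\ge\sqrt{p^2+(1-a)^2q^2}-o(1).$$
By the triangle inequality in the plane, the sum of these is at least $(2-a)\sqrt{p^2+q^2}-o(1)$. The left side of (10) is at most $p|z|+q|z'|+o(1)$.

The quantity $p^2+q^2$ stays away from zero. Otherwise, along a subsequence, $|Bv|\to1$ while the left side of (10) tends to zero. Hence $|z|^2+|z'|^2\ge R^2(2-a)^2-o(1)$, and
$$\operatorname{tr}(C+C')\ge R^2(2-a)^2+a^2-o(1).$$
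For $R\ge1$, the minimum over $a\in[0,1]$ is at $a=1$. This proves (12).

Thus (12) holds in probability for the random pairs. Taking expectations gives $2Kc\ge1+R^2-o(1)$, contrary to (11).

### 6.4 Large $R$

We will show that, for most pairs, either one center is far from the origin or both images are flat in a common direction. Counting the flat directions correctly requires a metric adapted to the network, as in Lemma 4.

*Choice of metric.* Fix a small $\varepsilon>0$. For $\Gamma\succeq\varepsilon I$, define
$$\Pi=\big(I-\varepsilon^{-3}\Gamma^{1/2}B^\top B\,\Gamma^{1/2}\big)_+,$$
define $\Pi'$ likewise, and let $\rho=\frac12\mathbb E(\Pi+\Pi')$. The matrix $\rho$ is continuous in $\Gamma$, and $0\preceq\rho\preceq I$. By Brouwer's theorem, we can choose $\Gamma$ with
$$\Gamma=\varepsilon I+\rho/c.$$

If $u$ is in the range of $\Pi$ and $v=\Gamma^{1/2}u$, then $|Bv|^2\le\varepsilon^3|u|^2\le\varepsilon^2|v|^2$. So $|Av|\ge(1-\varepsilon)|v|$. It follows that
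$$\|A\|_F^2\ge(1-\varepsilon)^2\operatorname{tr}\Pi,\qquad\|A\Gamma^{1/2}\|_F^2\ge(1-\varepsilon)^2\operatorname{tr}(\Gamma\Pi).$$

Put $Z=\frac12\mathbb E(|z|^2+|z'|^2)$. Then (9) gives
$$(1-\varepsilon)^2\operatorname{tr}\rho+Z\le Kc,\qquad(1-\varepsilon)^2\operatorname{tr}\rho^2\le c^2\operatorname{tr}\Gamma=\varepsilon Kc^2+c\operatorname{tr}\rho.$$
The first inequality shows that $\operatorname{tr}\Gamma\le2K$. Together, the two give
$$(1-\varepsilon)^4\operatorname{tr}\rho^2+cZ\le(1+\varepsilon)Kc^2.\tag{13}$$

*Pairs with nearby centers.* Suppose $|z|,|z'|\le(1-\varepsilon)R$. Scale the vector in (10) so that $v=\Gamma^{1/2}u$ with $|u|=1$. Substitute $v\cdot z=B'v\cdot z+A'v\cdot z$, and the corresponding identity for $z'$. We find
$$\varepsilon R\,(|Bv|+|B'v|)\le|\Gamma^{1/2}A'^\top z|+|\Gamma^{1/2}A^\top z'|.$$
By independence, each term on the right has second moment at most $4c^2\operatorname{tr}\Gamma\le8$.

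Since $R\to\infty$, on these pairs $|Bv|$ and $|B'v|$ tend to zero in probability. Hence $u^\top\Pi u$ and $u^\top\Pi'u$ tend to one, and
$$\operatorname{tr}(\Pi\Pi')\ge|\Pi^{1/2}\Pi'^{1/2}u|^2\ge1-o(1).$$

*Conclusion.* Let $f=\mathbb P(|z|>(1-\varepsilon)R)+\mathbb P(|z'|>(1-\varepsilon)R)$. Since $\operatorname{tr}(\Pi\Pi')\ge0$ for every pair,
$$\operatorname{tr}\rho^2\ge\operatorname{tr}(\mathbb E\Pi\,\mathbb E\Pi')\ge(1-f-o(1))_+,\qquad Z\ge(1-\varepsilon)^2fR^2/2.$$
The left side of (13) is therefore at least
$$(1-\varepsilon)^4(1-o(1))\min\{1,cR^2/2\}\ \ge\ (1-\varepsilon)^4(1-o(1))(1+\theta)Kc^2,$$
where we used (11). For $\varepsilon$ small compared with $\theta$, this contradicts (13). Theorem 9 is proved. ∎

## 7 Discussion

For high-dimensional convex manifolds, the linear capacity $\alpha_M$ also governs trained nonlinear readouts. At fixed first-layer width $K$, no amount of later processing multiplies it by more than $(K+1)/2$.

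Geometry determines which hidden code is best. For small manifolds, and for balls of radius at most one, an OR of sparse perceptrons is optimal among all networks of that first-layer width. This establishes the optimality of a version of the design proposed in [1]. For affine subspaces the same design fails. A unit that is silent on every negative object must be orthogonal to all their axes, which limits the gain of an OR to two. The square grid achieves $\sqrt K$, and for $K\ll D$ no network does asymptotically better.

Several limitations remain. We have not determined the gain for every shape between the two bounds of Theorem 8. That theorem keeps $K$ fixed, whereas Theorems 2 and 3 allow it to grow. Finally, the upper bounds rely on convexity: a nonlinear readout can distinguish a manifold from its convex hull, so curved manifolds and finite point clouds need a separate theory.

## 8 Appendix: Proof of Lemma 5

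### 8.1 Interpolation

By mollification, we may assume that $f$ is smooth with bounded derivatives. Put $\Omega=JJ^\top$. Duality of the nuclear and operator norms gives $\nabla f^\top\nabla f\preceq\Omega$. Also $\operatorname{tr}\Omega\le4$.

Let $G'$ be a standard Gaussian $N\times K$ matrix, with $X,G,G'$ independent. For $t\in[0,1]$, define
$$U_t(W)=f\big(\sqrt t\,XW+\sqrt{1-t}\,G\big)+\sqrt{1-t}\,\langle WJ,G'\rangle,$$
$$\Phi(t)=\mathbb E\log\sum_{W\in\mathcal W}e^{\beta U_t(W)+p(W)},\qquad\beta=b\sqrt N.$$
Here $b$ is a large constant. The perturbation $p$ is an independent centered Gaussian process of variance $o(N)$, chosen below.

Write $\langle\cdot\rangle_t$ for the Gibbs average over independent replicas. For two replicas $W,W'$, let $\Lambda,\Lambda'$ be the corresponding gradients of $f$, and let $Q=W'^\top W$. In Gaussian integration by parts, the second derivatives of $f$ cancel because $W^\top W=I$. What remains is
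$$\Phi'(t)=-\frac{\beta^2}2\,\mathbb E\big\langle\operatorname{tr}\big[(\Omega-\Lambda^\top\Lambda')(I-Q)\big]\big\rangle_t.$$
The symmetric parts of both factors are positive semidefinite. So only the antisymmetric parts can make this derivative positive. With $a(W,W')=\|Q-Q^\top\|_F^2\in[0,4K]$, we obtain
$$\Phi'(t)\le\beta^2\,\mathbb E\langle\sqrt a\rangle_t.$$

At the endpoints, $\Phi(1)\ge\beta\,\mathbb E\max_{\mathcal W}f(XW)$ and
$$\Phi(0)\le\beta\,\mathbb Ef(G)+\beta\|J\|_*(\sqrt N+\sqrt K)+MN+o(N).$$
Consequently
$$\frac{\mathbb E\max_{\mathcal W}f(XW)-\mathbb Ef(G)}{\sqrt N}\le\|J\|_*+\frac Mb+b\int_0^1\mathbb E\langle\sqrt a\rangle_t\,dt+o(1).\tag{14}$$

Fix $b$ and $\theta>0$. We will construct a family of perturbations over which the average of
$$\pi:=\mathbb E\langle\mathbf 1\{a\ge\theta\}\rangle_t$$
is at most $\theta+o(1)$, uniformly in $t$. The lemma then follows by averaging (14) over the family, and letting $N\to\infty$, $\theta\to0$ and $b\to\infty$ in that order. The construction adapts Talagrand's positivity argument and Panchenko's proof that matrix overlaps are symmetric [18].

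### 8.2 Ghirlanda–Guerra Identities

Let $\kappa_1,\dots,\kappa_k$ be positive semidefinite kernels on $\mathbb V$. Assume that their diagonals are constant, and that $k$ and these constants do not depend on $N$. Let $g_1,\dots,g_k$ be independent centered Gaussian processes with these covariances. Take
$$p=s\sum_jx_jg_j,\qquad s=N^{3/8},\qquad x\in[1,2]^k.$$

Fix one index and suppress it. Let $L(x)$ be the logarithm of the partition function, as a function of that coordinate. It is convex. On $[0,3]$, the Poincaré inequality gives $\operatorname{Var}L=O(N)$, and integration by parts gives $|\mathbb EL'|=O(s^2)$.

We have $L'=s\langle g\rangle_t$ and $L''=s^2\langle(g-\langle g\rangle_t)^2\rangle_t$. Hence the expected Gibbs variance of $g$ has integral $O(1)$ over $[1,2]$. Next, bound $L'$ by difference quotients with step $y\le1$. This gives
$$\int_1^2\mathbb E|L'-\mathbb EL'|\,dx=O\big(s^2y+\sqrt N/y\big).$$
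With $y=N^{-1/8}$, we conclude that
$$\int_1^2\mathbb E\big\langle|g-\mathbb E\langle g\rangle_t|\big\rangle_t\,dx=O(N^{1/4}).$$

Now let $F$ be a function of $\ell$ replicas with $|F|\le1$. Integrate by parts in $\mathbb E\langle Fg(W^1)\rangle_t-\mathbb E\langle F\rangle_t\,\mathbb E\langle g\rangle_t$, and divide by $sx$. We obtain
$$\ell\,\mathbb E\langle F\kappa_{1,\ell+1}\rangle_t=\mathbb E\langle F\rangle_t\,\mathbb E\langle\kappa_{1,2}\rangle_t+\sum_{j=2}^\ell\mathbb E\langle F\kappa_{1,j}\rangle_t+\mathrm{err},\tag{15}$$
where $\kappa_{i,j}=\kappa(W^i,W^j)$. The average of $|\mathrm{err}|$ over $x$ is $O(N^{-1/8})$.

The kernels $\|Q\|_F^2$ and $\frac12[(\operatorname{tr}Q)^2\pm\operatorname{tr}(Q^2)]$ are all of the permitted kind. The first is the Gram kernel of $WW^\top$. The other two are the Gram kernels of the parts of $W\otimes W$ that are symmetric and antisymmetric in the two column indices.

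Therefore $a=2\|Q\|_F^2-2\operatorname{tr}(Q^2)$ is a difference of permitted kernels. By the Schur product theorem, so is every polynomial in $a$. We can thus enforce (15) for any finite list of polynomials in $a$.

### 8.3 Symmetry of the Overlaps

First, there is $\ell_0=\ell_0(K,\theta)$ such that no $\ell_0$ frames have $a\ge\theta/2$ for all pairs.

To see this, order the frames and color each pair by its overlap matrix, rounded to precision $\eta$. If $\ell_0$ is large, Ramsey's theorem gives $2j$ frames whose ordered overlaps are all within $\eta$ of one matrix $Q$. Let $\bar W_1$ and $\bar W_2$ be the means of the first and last $j$ of these frames. Then
$$\bar W_1^\top\bar W_2=Q+O(\eta),\qquad\bar W_i^\top\bar W_i=\tfrac12(Q+Q^\top)+O(\eta+1/j).$$
Taking traces gives $\|\bar W_1-\bar W_2\|_F^2=O(\eta+1/j)$. Hence $\|Q-Q^\top\|_F^2=O(\eta+1/j)$. For small $\eta$ and large $j$, these frames have $a<\theta/2$, which proves the assertion.

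Choose thresholds $\theta=\theta_1>\dots>\theta_{\ell_0}=\theta/2$. For $\ell<\ell_0$, let $\chi_\ell$ be a continuous function with values in $[0,1]$, equal to zero on $[0,\theta_{\ell+1}]$ and to one on $[\theta_\ell,\infty)$. Approximate each $\chi_\ell$ within $\zeta$ by a polynomial on $[0,4K]$, and enforce (15) for these polynomials.

Let $F_\ell$ be the indicator that the first $\ell$ replicas have $a\ge\theta_\ell$ for all pairs. Then $F_1=1$, $F_{\ell_0}=0$, and
$$F_{\ell+1}\ge F_\ell\Big(1-\sum_{j\le\ell}\big[1-\chi_\ell(a_{j,\ell+1})\big]\Big).$$
Also $F_\ell\,\chi_\ell(a_{1,j})=F_\ell$ for $2\le j\le\ell$, and $\mathbb E\langle\chi_\ell(a_{1,2})\rangle_t\ge\pi$. By symmetry of the replicas, (15) gives
$$\mathbb E\langle F_{\ell+1}\rangle_t\ge\pi\,\mathbb E\langle F_\ell\rangle_t-2\ell\zeta-|\mathrm{err}|.$$

Iterate this inequality, average over $x$, and apply Jensen's inequality. The average $\bar\pi$ satisfies
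$$\bar\pi^{\,\ell_0-1}\le2\ell_0^2\zeta+o(1).$$
For small enough $\zeta$, this gives $\bar\pi\le\theta+o(1)$. No constant in the argument depends on $m$, $f$, $J$, $\mathcal W$ or $t$, so Lemma 5 follows. ∎
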